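# Bounded Schedules Approach the Capacity Region of Finite-Alphabet Broadcast Channels with Any Number of Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study private messages sent without feedback over a discrete memoryless broadcast channel, not necessarily degraded, when each codeword may serve at most $K$ receivers. We show that (i) a fraction $1-\delta$ of every rate vector in the capacity region is achievable with a $K$ that depends only on $\delta$, the input alphabet size and the largest output alphabet size, and not on the number of receivers or their channel laws; (ii) for a loss of $\delta$ in total rate, $K$ need only depend on $\delta$ and the input alphabet size, and it is polynomial in $1/\delta$ when all alphabet sizes are fixed; and (iii) on degraded channels the worst-case fraction of total rate lost lies between $1/(2K+2)$ and $1/(2K)$. The proof of (i) gives no explicit value of $K$. For long messages whose lengths are proportional to the receivers' capacities, it follows that a state-independent policy with boundedly many messages per codeword stabilizes any arrival rate vector in $1-\delta$ times the capacity region.

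## I. INTRODUCTION

Sayee and Mukherji [1] studied randomly arriving messages on a degraded broadcast channel whose encoder can superpose only a limited number of messages. They characterized the stability region, and recovered the capacity region of Bergmans [2] and Gallager [3] by letting that number grow without bound. This leaves open how large the number has to be. A limit on the encoder is useful in a large system only if it need not grow with the number of receivers.

The closest results concern channels with known capacity regions. Chen, Chen and Guo [4] let groups of similar receivers share a superposition layer on a degraded Gaussian channel, with a growing number of groups. Yu and Rhee [5] bounded the number of active users needed for the Gaussian multi-antenna sum capacity in terms of the number of antennas. In related directions, Beigi [6] studied when time division is exactly optimal for two receivers, and [7] asked how much capacity a few relays of a diamond network retain.

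For general broadcast channels there is no formula from which to read off an answer. Marton's inner bound [8] is not tight [9], and the two-receiver characterization in [10] needs unbounded auxiliary alphabets. We know of no earlier bound independent of the number of receivers for general channels, even with binary inputs.

We consider a channel with $q$ input letters and any number $J$ of receivers. Let $\mathcal C$ be its private-message capacity region. Let $\mathcal C_K$ be the region obtained by time sharing among codes that each serve at most $K$ receivers.

Our main result, Theorem 6.1, states that if each receiver has at most $r$ output letters, then
$$(1-\delta)\,\mathcal C\subseteq\mathcal C_K\qquad\text{for some }K=K(q,r,\delta).$$
Every receiver, however weak, keeps a fraction $1-\delta$ of its rate. The proof is by compactness and does not bound $K$ explicitly. If the single-user capacities are bounded below, or if loss is measured in total rate, then the dependence on $r$ can be removed, and for fixed $q$ and $r$ a polynomial bound holds (Theorem 5.1 and Corollary 5.1). For degraded channels we find the worst-case loss of total rate to first order (Theorem 4.2).

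There are two obstacles. First, one cannot simply merge similar receivers and appeal to continuity. Each class of receivers then loses a little, and the number of classes grows faster than the loss per class shrinks. We instead repair all classes at once with one short common message. Second, receivers may lie at unboundedly many scales of strength, and a common message for each scale is too expensive. We handle this by transferring a code from one channel to another whose scales are much further apart, in such a way that the costs of the common messages telescope.

Section II sets up the channel model and Section III the queueing model. Section IV gives outer bounds and treats degraded channels. Section V sorts receivers into classes and proves the total-rate result. Section VI proves the main theorem.

## II. THE INFORMATION-THEORETIC MODEL

The input alphabet has $q\ge2$ letters. Receiver $j$ sees a memoryless channel $W_j$ with a finite output alphabet and capacity $C_j>0$. Rates are in nats. The region $\mathcal C$ is the closure of the set of rate vectors achievable with independent uniform messages, no feedback and vanishing average error. The region $\mathcal C_K$ is the convex hull of the points of $\mathcal C$ with at most $K$ nonzero coordinates.

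For a channel $W$ and an input law $p$, put $\phi_W(p)=\sum_y(pW)_y\ln(pW)_y$. Write $\phi_0$ for this function when $W$ is noiseless. We ignore affine terms, and write $\phi\preceq\psi$ if $\psi-\phi$ is convex on the simplex. If $(U,O)\to X\to Y$ is a Markov chain whose last link is $W$, then
$$I(U;Y|O)=\mathbb E\,\phi_W(P_{X|U,O})-\mathbb E\,\phi_W(P_{X|O}).\tag{1}$$
Thus $\phi_W\preceq\phi_V$ means that $V$ is less noisy than $W$ [11]–[13]. It holds whenever $W$ is degraded from $V$. At an interior point $p$, the second derivatives in a direction $v$ with $\sum_xv_x=0$ are
$$\phi_W''=\sum_y\frac{(vW)_y^2}{(pW)_y},\qquad \phi_0''=\sum_x\frac{v_x^2}{p_x}\ge\|v\|_1^2.$$

We call the vectors $W(y|\cdot)$ the *columns* of $W$. A *revealing column* has only one nonzero entry. Two operations on channels will be used.

- The channel $\pi W$ acts as $W$ with probability $\pi$ and otherwise erases. Its function is $\pi\phi_W$.
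- The channel $W^{[a]}$ acts as $W$ and, with probability $a$, also discloses the input. Its function is $(1-a)\phi_W+a\phi_0$.

For arbitrary random variables, with $O_i=(Z,Y^{i-1},\tilde Y_{i+1}^n)$, telescoping gives
$$I(U;Y^n|Z)-I(U;\tilde Y^n|Z)=\sum_{i=1}^n\big[I(U;Y_i|O_i)-I(U;\tilde Y_i|O_i)\big].\tag{2}$$
The next lemma is a standard use of this identity; compare [11], [14].

*Lemma 2.1:* (a) Let $\phi_W\preceq\phi_V+\beta$, where $\beta$ is convex and takes values in an interval of length $b$. If $Y^n$ and $\tilde Y^n$ are the outputs of $W$ and $V$ for the input $X^n$, then for any law of $(U,Z,X^n)$,
$$I(U;Y^n|Z)\le I(U;\tilde Y^n|Z)+nb.$$

(b) Partition the receivers into classes, and suppose $\phi_{W_j}\preceq\phi_{T_l}$ for all $j$ in class $l$. Let $R\in\mathcal C$ have class sums $\bar R_l$. For every $\epsilon>0$ there are $n$, independent finite variables $U_l$ and an input $X^n$ such that $I(U_l;\hat Y_l^n)\ge n(\bar R_l-\epsilon)$ for all $l$. Here $\hat Y_l^n$ is the output of $T_l$.

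*Proof:* Part (a) follows from (1) and (2). For (b), take a good code and let $U_l$ collect the messages of class $l$. By independence, $I(U_l;\hat Y_l^n)$ is at least the sum of the informations about the individual messages. Now apply (a) and Fano's inequality. ∎

The first claim of the next lemma is a weak form of a result in [15].

*Lemma 2.2:* A channel $W$ of capacity $C$ satisfies $\phi_W\preceq4qC\phi_0$. Every $R\in\mathcal C$ satisfies
$$\sum_jR_j/C_j\le4q\ln q.\tag{3}$$

*Proof:* A binary law with probabilities $(1\pm z)/2$ has entropy at most $\ln2-z^2/2$. Using the uniform input on two letters $x,x'$ therefore gives
$$\sum_y\frac{(W(y|x)-W(y|x'))^2}{W(y|x)+W(y|x')}\le4C.\tag{4}$$
Let $x'$ be a most likely letter under $p$. Then $vW=\sum_{x\ne x'}v_x(W(\cdot|x)-W(\cdot|x'))$, and $(pW)_y\ge p_x(W(y|x)+W(y|x'))$ for $x\neq x'$. Cauchy–Schwarz and (4) give the first claim.

By Lemma 2.1, $R$ is achievable on erasure channels with survival probabilities $\kappa_j=\min(1,4qC_j)$. These form a degraded channel, whose capacity region [2], [3] satisfies $\sum_jR_j/\kappa_j\le\ln q$. This gives (3). ∎

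The last lemma of this section prices the delivery of common side information.

*Lemma 2.3:* Let $U=(U_1,\dots,U_J)$, $X^n$ and $D_1,\dots,D_L$ be finite random variables, and let $Y_j^n$ be the channel outputs for $X^n$. Assign to each receiver $j$ an index $l(j)$, and let $0<c_l\le C_j$ whenever $l(j)=l$. Then $\mathcal C$ contains the vector
$$R_j=\frac{\big[I(U_j;Y_j^n,D_{l(j)})-I(U_j;U_1,\dots,U_{j-1})\big]^+}{n+q\sum_lI(D_l;U,X^n)/c_l}.$$

*Proof:* Marton's bound for $J$ receivers [8], [16, Ch. 8] says that $R\in\mathcal C$ if, for every set $S$ of receivers,
$$n\sum_{j\in S}R_j\le\sum_{j\in S}\big[I(U_j;Y_j^n)-H(U_j)\big]+H(U_S).$$
Applied to the receivers with positive numerators, this proves the lemma when the $D_l$ are absent.

In general, take $m$ independent copies of $(U,X^n)$. By the covering lemma [16], a codebook of rate slightly above $I(D_l;U,X^n)$ contains a sequence $D_l^m$ jointly typical with these copies, with probability tending to one. Send its index after the $mn$ input symbols. By concavity, the uniform input gives receiver $j$ mutual information at least $C_j/q$. So a single code of any rate below $c_l/q$ delivers the index to all receivers assigned to $l$.

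By conditional typicality, $(U_j^m,Y_j^{mn},D_{l(j)}^m)$ is typical with probability tending to one. Hence the information about $U_j^m$ in the whole output of receiver $j$ is at least $m(I(U_j;Y_j^n,D_{l(j)})-\epsilon)$, for arbitrarily small $\epsilon$. Apply Marton's bound to the extended block, with the auxiliaries $U_j^m$. ∎

## III. QUEUEING-THEORETIC MODEL

We use the traffic model of [1]. In each slot $A_j$ messages arrive for receiver $j$, independently across slots and receivers, with $\mathbb EA_j^2<\infty$. Their contents are independent and uniform on an alphabet of size $M_j$. A schedule $s\in\mathbb Z_+^J$ puts up to $s_j$ messages for receiver $j$ into one codeword.

Our policies cycle through a fixed list of schedules. They are therefore state-independent, and the receivers know the current schedule without signalling. We call the system *stable* if the queue lengths at the starts of cycles have a stationary law with finite mean.

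We take $M_j=\lceil e^{tC_j}\rceil$ with $t$ large, so that any one message sent alone needs about $t$ slots. The next lemma turns a bound on receivers per codeword into a bound on messages per codeword.

*Lemma 3.1:* Let $R\in\mathcal C_K$, $0<\delta<1$ and $p_e>0$. For all large $t$ there is a cyclic policy with the following properties. Each codeword carries at most $K(1+8q\ln q/\delta)$ messages and has error probability at most $p_e$. The system is stable whenever $\mathbb EA_j\ln M_j\le(1-\delta)R_j$ for all $j$.

*Proof:* Write $R$ as a finite convex combination of points $R'\in\mathcal C$ with at most $K$ nonzero coordinates. Put $b=2K/\delta$, and associate with $R'$ the schedule $s_j=\lceil bR_j'/C_j\rceil$. By (3), $\sum_js_j\le K+4bq\ln q$.

Time sharing between $R'$ and single-user codes shows that $(s_jC_j)_j/(b+K)\in\mathcal C$. So for large $t$ the schedule can be sent in $\lceil(b+2K)t\rceil$ slots with arbitrarily small error. There is also room for one flag bit per message, to mark an empty place filled with a uniform dummy message. Conditioning on the flags multiplies the error probability by at most $2^{\sum_js_j}$.

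Cycle through these schedules with rational frequencies close to the convex weights. If $R_j>0$, the service rate of queue $j$ in nats can be made larger than $(1-\delta)R_j$, because $b/(b+2K)>1-\delta$. Serve in each cycle only the messages present at its start. Each queue then evolves as
$$Q\mapsto(Q-\text{quota})^++\text{arrivals},$$
with mean arrivals below the quota. The drift of $Q^2$ gives stability. ∎

## IV. OUTER BOUNDS AND THE DEGRADED CHANNEL

We first show that $K$ must grow with both $q$ and $1/\delta$.

*Theorem 4.1:* (a) There is a channel with $q$ inputs and binary outputs for which $(1-\delta)\mathcal C\subseteq\mathcal C_K$ forces $K+1\ge q^{1-\delta}$.

(b) There is $c>0$ such that, for every $K$, some finite family of binary symmetric channels with crossover probabilities in $[1/4,3/8]$ has $(1-c/K^2)\mathcal C\not\subseteq\mathcal C_K$.

*Proof:* (a) Let receiver $x$ see $Y_x=1\{X=x\}$. Lemma 2.3 with uniform $X$ and $U_x=Y_x$ gives sum rate $\ln q$. Any $K$ outputs jointly take at most $K+1$ values.

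(b) Take crossover probabilities $(1-\rho)/2$, with $\rho$ in a grid of $[1/4,1/2]$. Put $f(z)=z\operatorname{artanh}z$. The capacity region [2], [17] has the following description. Divide $[0,1]$ into intervals, assigned to the receivers in increasing order of $\rho$. Receiver $\rho$ gets rate at most $\int f(\rho x)\,dx/x$ over its interval.

Give receiver $\rho$ the weight $w(\rho)=f(\rho^2)^{-1/2}$. The function $u\mapsto\ln f(e^u)$ has positive second derivative, because $f(z)=\sum_{i\ge1}z^{2i}/(2i-1)$. Hence $w(\rho)f(\rho x)$ is unimodal in $\rho$, with its peak at $\rho=x$. For $\rho,x\in[1/4,1/2]$ it lies at least $c_1(\rho-x)^2$ below the peak, for a constant $c_1>0$.

As the grid is refined, the weighted sum capacity tends to the finite number $\int_0^1\max_{\rho\in[1/4,1/2]}w(\rho)f(\rho x)\,dx/x$. Any set $S$ of $K$ receivers falls short of this number by at least
$$c_1\int_{1/4}^{1/2}\operatorname{dist}(x,S)^2\,dx\ge c_2/K^2,$$
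for a constant $c_2>0$. ∎

On degraded channels, the loss in total rate does not depend on the alphabets.

*Theorem 4.2:* On a degraded channel, every $R\in\mathcal C$ dominates some $R'\in\mathcal C_K$ with
$$\sum_jR_j'\ge\Big(1-\frac1{2K}\Big)\sum_jR_j.$$
Over all degraded channels, $1/(2K)$ cannot be replaced by a number below $1/(2K+2)$.

*Proof:* We use systematic sampling. Let $\Sigma=\sum_jR_j$, and tile $[0,\Sigma]$ by intervals $I_j$ of lengths $R_j$, with the weakest receiver first. Take $\omega$ uniform on $(0,1)$. Set $x_0=0$ and $x_l=(l-1+\omega)\Sigma/K$ for $1\le l\le K$.

Give all the rate in $(x_{l-1},x_l]$ to the receiver whose interval contains $x_l$. This is achievable, since a receiver can decode the messages of weaker ones. The mean rate of receiver $j$ is $\int_{I_j}\min(1,Kx/\Sigma)\,dx\le R_j$. These means sum to $\Sigma-\Sigma/(2K)$.

For the converse, let the input be $J$ bits and let receiver $i$ see the first $i$ of them. Measured in bits, $R=(1,\dots,1)$ lies in $\mathcal C$. With weights $w_i=1-(i-1)/J$, its weighted sum is $(J+1)/2$.

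Suppose only the receivers $i_1<\dots<i_K$ are served. The first $l$ of them get at most $i_l$ bits in total. With $i_0=0$, their weighted sum is therefore at most
$$\sum_l(i_l-i_{l-1})w_{i_l}\le\frac J2-\frac J{2K+2}+1.$$
Since $w_i\le1$, every $R'\le R$ in $\mathcal C_K$ loses at least a fraction $1/(2K+2)-1/(2J)$ of the total rate. Let $J\to\infty$. ∎

## V. RECEIVER CLASSES AND APPROXIMATION IN TOTAL RATE

For $0<\theta\le1$, define $f$ by $f''(u)=u^{-1}\min(1,\theta/u)$ and $f(1)=f'(1)=0$. Put $\beta_\theta(p)=\sum_xf(p_x)$. This function is convex, and
$$0\le\beta_\theta\le b(\theta):=q\theta\ln(e/\theta).$$
Let $W_1$ be a nonnegative matrix with row sums at most one, and let $Q_y\ge0$ with $\sum_yQ_y\le\theta$. Then
$$\sum_y\frac{(vW_1)_y^2}{(pW_1)_y}\,\frac{Q_y}{(pW_1)_y+Q_y}\le\sum_x\frac{v_x^2}{p_x}\sum_y\frac{W_1(y|x)Q_y}{(pW_1)_y+Q_y}\le\beta_\theta''.\tag{5}$$
The first step is Cauchy–Schwarz. The second uses $(pW_1)_y\ge p_xW_1(y|x)$.

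To *lower* a channel is to decrease some of its entries and put the removed mass into new revealing columns. This operation comes from work on channel upgrading; see [18].

*Lemma 5.1:* If $W'$ is obtained by lowering $W$, then $\phi_W\preceq\phi_{W'}$. If at most $\theta$ is removed from each row, then also $\phi_{W'}\preceq\phi_W+4\beta_\theta$.

*Proof:* The first claim holds because $W$ is degraded from $W'$. For the second, write $W=W_1+E$, where $E$ is the removed part. For a fixed $y$, let $s,t,P,Q$ be the $y$-coordinates of $vW_1,vE,pW_1,pE$. The identity
$$\frac{s^2}P+\frac{t^2}Q-\frac{(s+t)^2}{P+Q}=\frac{PQ}{P+Q}\Big(\frac sP-\frac tQ\Big)^2$$
gives
$$\frac{s^2}P-\frac{(s+t)^2}{P+Q}\le\frac{2Q}{P+Q}\,\frac{s^2}P+\frac{t^2}Q,$$
with $0/0=0$. Summed over $y$, the first term on the right is at most $2\beta_\theta''$ by (5). The second is at most $\theta\phi_0''\le\beta_\theta''$. The revealing columns add at most another $\theta\phi_0''$. ∎

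Say that $T$ *covers* $W$ with parameters $(\eta,\theta)$ if
$$\phi_W\preceq\phi_T\preceq(1-\eta)\phi_W+\eta\phi_0+4\beta_\theta.\tag{6}$$
The term in $\eta$ will be paid for once, by a common message. The term in $\theta$ will be paid for once per class.

*Lemma 5.2:* For $0<\eta,\theta<1$, there is a family of at most $(3+\eta^{-1}\ln(r/\theta))^{qr}$ channels that covers, with parameters $(\eta,\theta)$, all channels with $q$ inputs and at most $r$ outputs.

*Proof:* Lower the entries below $\theta/r$ to zero, obtaining $W'$. Then lower each remaining original entry to a power of $1-\eta$, obtaining $T$. The count follows.

Entrywise, $T\ge(1-\eta)W'$. Hence $T=(1-\eta)W'+\eta V$ for some channel $V$, and $T$ is degraded from $W'^{[\eta]}$. Lemma 5.1 now gives (6). ∎

*Lemma 5.3:* Fix $q$, $0<\eta<1$ and $\zeta>0$. There are finitely many pairs $(T_l,\theta_l)$ with $\sum_lb(\theta_l)\le\zeta$ such that every channel with $q$ inputs is covered by some $T_l$ with parameters $(\eta,\theta_l)$.

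*Proof:* We begin with a formula for $\phi_0''-\phi_W''$. Put $u_x=v_x/p_x$. For a pair $e=\{x,x'\}$ and a column $a$, define
$$c_e=\frac{p_xp_{x'}(u_x-u_{x'})^2}{p_x+p_{x'}},\qquad g_e(a)=\frac{(p_x+p_{x'})a_xa_{x'}}{p\cdot a}\le\max(a_x,a_{x'}).$$
Let $G_e(W)$ be the sum of $g_e(a)$ over the columns of $W$, and let $o_e(W)$ be the sum of $\min(a_x,a_{x'})$. Then
$$\phi_0''-\phi_W''=\sum_{\text{columns }a}\min_z\sum_xp_xa_x(u_x-z)^2=\sum_ec_eG_e(W).\tag{7}$$
The middle expression shows that this is at least $o_e(W)c_e$ for each $e$.

Enumerate the channels with rational entries as $T_1,T_2,\dots$, and choose $\theta_l>0$ with $\sum_lb(\theta_l)\le\zeta$. If the lemma fails, then for each $k$ some channel $W_k$ is not covered by any of the first $k$ pairs.

Represent $W_k$ by a measure $\mu_k$ of total mass $q$ on the simplex: a column $sa$ with $\sum_xa_x=1$ puts mass $s$ at $a$. Along a subsequence, $\mu_k$ converges weakly to some $\mu$. Let $E_+$ be the set of pairs with $\lim_ko_e(W_k)>0$. Choose $\gamma>0$ so that these limits exceed $2\gamma$, and put $\kappa=\eta\gamma/(2q^2)$.

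We next construct a rational channel $T$. Choose $\tau>0$ so that the points with a coordinate in $(0,\tau]$ have $\mu$-mass below $\kappa$. Divide $[\tau,1]$ into finitely many short intervals. Neither $\tau$ nor a division point should be an atom of a coordinate under $\mu$.

Let $\rho(a)$ replace each coordinate below $\tau$ by zero. Let it replace each other coordinate $a_x$ by a rational number in $[(1-\eta/4)a_x,a_x]$ that depends only on the interval containing $a_x$. For each value $z$ of $\rho$, choose a rational $m_z\ge0$, strictly below $\mu\{\rho=z\}$ unless both vanish, so that $\sum_zm_z>q-\kappa$. Let $T$ have the columns $m_zz$, completed by revealing columns.

Then $T=T_l$ for some $l$. For large $k$ we have $\mu_k\{\rho=z\}\ge m_z$ for all $z$. So $T$ arises from $W_k$ by lowering and then merging proportional columns, and $\phi_{W_k}\preceq\phi_T$.

For the other half of (6), lower $W_k$ to a channel $W'$ as follows. In each column $sa$, set to zero the entries with $a_x<\tau'$. Then, for each pair outside $E_+$, set the smaller of its two entries to zero. For small fixed $\tau'<\tau$ and large $k$, each row loses at most $\min(\theta_l,\gamma/2)$. Thus $o_e(W')\ge\gamma$ on $E_+$, and $G_e(W')=0$ outside $E_+$.

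Call $a$ exceptional if it has a coordinate in $[\tau',\tau]$, or if both coordinates of some pair outside $E_+$ are at least $\tau'$. These points form a closed set of $\mu$-mass below $\kappa$, so their $\mu_k$-mass is eventually below $\kappa$. Every other column $sa$ becomes a column $sa'$ of $W'$ with $(1-\eta/4)a'\le\rho(a)\le a'$. Hence, for every $p$,
$$G_e(T)\ge(1-\eta/2)G_e(W')-2\kappa.$$
Multiply by $c_e$ and sum over $E_+$. Using (7) and $\gamma c_e\le\phi_0''-\phi_{W'}''$, we get
$$\phi_0''-\phi_T''\ge(1-\eta)(\phi_0''-\phi_{W'}'').$$
By Lemma 5.1, $T_l$ covers $W_k$ with parameters $(\eta,\theta_l)$ for all large $k$. This is a contradiction. ∎

*Theorem 5.1:* For every $q$, $0<c\le\ln q$ and $0<\delta<1$, there is $K$ such that $(1-\delta)\mathcal C\subseteq\mathcal C_K$ for every channel with $q$ inputs and $\min_jC_j\ge c$. If each receiver has at most $r$ outputs, one can take
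$$K=O_{q,r}\Big(\Big(\frac1{c\delta}\ln\frac1{c\delta}\Big)^{qr}\Big)\qquad\text{as }c\delta\to0.$$

*Proof:* Put $\eta=c\delta/(2q\ln q)$. Take a cover from Lemma 5.3 with $\sum_le_l\le c\delta/2$, where $e_l=4b(\theta_l)$. With at most $r$ outputs and small $\eta$, Lemma 5.2 with $\theta=\eta^{qr+2}$ gives such a cover of the stated size. Let $K$ be the size of the cover, and classify the receivers by it.

Let $R\in\mathcal C$, and take $U_l$ and $X^n$ from Lemma 2.1(b). Choose any one receiver $j_l$ from each nonempty class. Let $D$ disclose each symbol of $X^n$ independently with probability $\eta$. Then $I(D;U,X^n)\le n\eta\ln q$. By (6) and Lemma 2.1(a),
$$I(U_l;Y_{j_l}^n,D)\ge n(\bar R_l-e_l-\epsilon).$$
The same $D$ serves every class. So Lemma 2.3 gives the chosen receivers the rates $(\bar R_l-e_l)^+/(1+\delta/2)$.

Sending the missing amounts $e_l$ by time division takes extra time at most $\sum_le_l/c\le\delta/2$. Thus the chosen receivers achieve the rates $\bar R_l/(1+\delta)$. Finally, choose $j_l=j$ with probability $R_j/\bar R_l$ and average. This gives $R/(1+\delta)\in\mathcal C_K$. ∎

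*Corollary 5.1:* For every $q$ and $0<\delta<1$ there is $K$ with the following property. On any channel with $q$ inputs, each $R\in\mathcal C$ is within $\ell_1$ distance $\delta$ of $\mathcal C_K$. For fixed $q$ and a fixed bound on the output alphabets, $K$ is polynomial in $1/\delta$.

*Proof:* By (3), the receivers with $C_j<\delta/(8q\ln q)$ have total rate at most $\delta/2$. Apply Theorem 5.1 to the others with accuracy $\delta/(2\ln q)$, and use $\sum_jR_j\le\ln q$. ∎

## VI. APPROXIMATION OF THE WHOLE CAPACITY REGION

Corollary 5.1 may starve very weak receivers. The main theorem protects all of them.

*Theorem 6.1 (Bounded Schedules):* For all $q$, $r$ and $0<\delta<1$ there is $K$ such that
$$(1-\delta)\,\mathcal C\subseteq\mathcal C_K$$
for every broadcast channel with $q$ inputs, at most $r$ outputs per receiver, and any number of receivers.

Applying the theorem and Lemma 3.1, each with $\delta/2$, gives the queueing statement.

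*Corollary 6.1:* There is $\mathsf K=\mathsf K(q,r,\delta)$ with the following property. Take any such channel, any $R\in\mathcal C$ and any $p_e>0$. Let $M_j=\lceil e^{tC_j}\rceil$, with $t$ sufficiently large depending on these data. Then some cyclic policy, with at most $\mathsf K$ messages and error probability at most $p_e$ per codeword, is stable whenever $\mathbb EA_j\ln M_j\le(1-\delta)R_j$ for all $j$.

The proof of Theorem 6.1 needs two more lemmas. The first says that a weak channel is close to an erased version of another channel.

*Lemma 6.1:* For $0<\eta<1$ there is $\Lambda=\Theta_q(\eta^{-5})$ with the following property. If $W$ has at most $r$ outputs and capacity at most $\varepsilon$, then some channel $V$ with at most $r+q+1$ outputs satisfies
$$\phi_W\preceq\Lambda\varepsilon\,\phi_V\preceq\phi_W+2\eta\varepsilon\,\phi_0.$$

*Proof:* Write each column as $m(\mathbf 1+u)$, with $\sum_xu_x=0$. It contributes $m(v\cdot u)^2/(1+p\cdot u)$ to $\phi_W''$. Summing (4) over pairs gives $\sum m\|u\|_\infty^2\le2q^3\varepsilon$.

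Put $\sigma=\eta/(32q)$. Discard the columns with $u=0$. If $0<\|u\|_\infty<\sigma$, replace $u$ by $\sigma u/\|u\|_\infty$ and $m$ by $m\|u\|_\infty^2/\sigma^2$. This keeps the numerator, and both the old and new denominators lie in $[1-\sigma,1+\sigma]$. So the total contribution changes by at most $4\sigma\phi_W''\le\frac12\eta\varepsilon\phi_0''$, by Lemma 2.2.

Add one revealing column of mass $\eta\varepsilon$ for each input. These contribute $\eta\varepsilon\phi_0''$. The row sums $z_x$ are now at most $\kappa\varepsilon$, where $\kappa=1+2q^4/\sigma^2$.

Put $\Lambda=4\kappa^2/\eta$ and add the column $(\Lambda\varepsilon-z_x)_x$. It contributes at most $2\kappa^2\varepsilon\|v\|_1^2/\Lambda\le\frac12\eta\varepsilon\phi_0''$. Divide all columns by $\Lambda\varepsilon$ to obtain $V$. ∎

The second lemma is a standard companion of Higman's lemma [19]. Call a sequence of words over an alphabet $\mathcal A$ *rich* if every fixed word over $\mathcal A$ occurs in all late terms as a subsequence, not necessarily contiguous.

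*Lemma 6.2:* Every sequence of words over a finite alphabet has a subsequence whose terms split into a fixed number of consecutive factors. Each factor is either one fixed letter or a rich sequence over a fixed subalphabet.

*Proof:* Induct on the alphabet size, the empty alphabet being trivial. Cut each word greedily into shortest pieces containing every letter, leaving a remainder that misses some letter. If the number of pieces is unbounded, a subsequence is rich.

Otherwise, pass to a subsequence on which the number of pieces, their last letters and a letter missing from the remainder are fixed. The last letter of a piece does not occur earlier in that piece. Apply the induction hypothesis to the rest of each piece and to the remainder. ∎

*Proof of Theorem 6.1:* We assume a sequence of counterexamples. We then transfer a good code for one of them to boundedly many receivers of a much later one.

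### A. Weights and scales

Suppose the theorem fails for $q,r,\delta$. Put
$$\xi=\delta/10,\qquad m=\lceil2/\xi\rceil,\qquad\gamma=\xi/(4q\ln q).$$
For each $k$ there is a channel, *instance* $k$, with $(1-\delta)\mathcal C\not\subseteq\mathcal C_k$. The set $\mathcal C_k$ is compact, convex and closed under decreasing coordinates. Separation and rescaling give weights $w_j\ge0$ and a point $R\in\mathcal C$ with
$$w\cdot R'\le1\quad\text{for all }R'\in\mathcal C_k,\qquad w\cdot R=1+10\xi\le2.\tag{8}$$
In particular, $w_jC_j\le1$. Call $w_jR_j$ the *load* of receiver $j$.

Delete the receivers with $w_jC_j<\gamma$. By (3), this removes load at most $\xi$. Define the *scale* of each remaining receiver as $\nu_j=\lfloor\log_2w_j\rfloor$, and put $\varepsilon_j=2^{-\nu_j}$. Every scale is at least $\nu_0=\lfloor\log_2(\gamma/\ln q)\rfloor$.

Round $w_j$ down to a multiple of $2^{\nu_j}/m$. This loses load at most $\xi$ and preserves the first part of (8). Now $w_j\varepsilon_j$ takes one of $m$ values, and
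$$1\le w_j\varepsilon_j<2,\qquad\gamma\varepsilon_j/2\le C_j\le\varepsilon_j.\tag{9}$$

The load of a scale is the total load of its receivers. Pass to a subsequence along which the $i$th largest load of a scale converges for every $i$. The limits sum to at most $2$. Choose $i_0$ so that the limits with $i>i_0$ sum to less than $\xi$. Call $\nu_0$ and the $i_0$ most loaded scales *heavy*, and all other scales *light*. Then:

**(L)** Any set of light scales whose size is bounded in $k$ has load at most $\xi$ for all large $k$.

Along a further subsequence, the number of heavy scales is fixed, and each gap between consecutive heavy scales either is constant or tends to infinity. The constant gaps join the heavy scales into *clusters*. Let $d$ bound the number of scales spanned by a cluster. The cluster containing $\nu_0$ is the *anchor*.

### B. Blocks and types

We now fix a sufficiently small $\eta$, depending only on $q,r,\delta,d$. Take $\Lambda$ from Lemma 6.1, and put
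$$r'=r+q+1,\qquad B=\lceil\eta^{-60qr'}\rceil,\qquad\theta=B^{-1/4},\qquad h=\lceil3\log_2B\rceil.$$
Let $\mathcal T$ be the family from Lemma 5.2 for $r'$ outputs and parameters $(\eta/\Lambda,\theta)$. Its size is $L=O(\eta^{-7qr'})$. From here on, implied constants depend only on $q,r,\delta$. As $\eta\to0$, we have $h\to\infty$ and
$$\Lambda hL\,b(\theta)\to0,\qquad B\Lambda2^{-h}\to0,\qquad\Lambda^2L2^{-h}\to0,\qquad\eta h\to0.\tag{10}$$
In particular we may assume $h\ge d$.

Delete the light scales within distance $h$ of a heavy scale. By (L), this costs load at most $\xi$ for large $k$. Next use the shifting technique of [20]: delete the light scales $\nu$ for which $\lfloor\nu/h\rfloor$ lies in the least loaded residue class modulo $m$. This costs at most $2/m\le\xi$.

A *block* is either a cluster, or a maximal run of surviving light scales that contains a receiver. Each block spans at most $mh$ scales. For large $k$, distinct blocks are more than $h$ apart.

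Put $a_j=6\eta\varepsilon_j$. Put $\pi_j=1$ in the anchor and $\pi_j=\Lambda\varepsilon_j$ elsewhere. For small $\eta$ we have $a_j,\pi_j\le1$ and $w_j\pi_j\le2\Lambda$. We claim that each receiver has a *type* $T_j\in\mathcal T$ and a channel $V_j$ such that
$$\phi_{W_j}\preceq\pi_j\phi_{T_j},\qquad\phi_{T_j}\preceq\phi_{V_j}+4\beta_\theta,\qquad\pi_j\phi_{V_j}\preceq(1-a_j)\phi_{W_j}+a_j\phi_0.\tag{11}$$

To see this, take $V=W_j$ in the anchor, and elsewhere take $V$ from Lemma 6.1 with $\varepsilon=\varepsilon_j$. Let $T_j$ cover $V$, and set $V_j=V^{[\eta/\Lambda]}$. The first two relations follow at once.

In the anchor, the third holds because $a_j\ge6\eta2^{-\nu_0-d}\ge\eta/\Lambda$. Elsewhere $\varepsilon_j\le2^{-\nu_0-h}\le1/(8q)$, and Lemmas 6.1 and 2.2 give
$$\pi_j\phi_{V_j}\preceq\phi_{W_j}+3\eta\varepsilon_j\phi_0\preceq(1-a_j)\phi_{W_j}+a_j\phi_0.$$

### C. Embedding one instance in later ones

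Describe each receiver by a triple: its scale minus the least scale of its block, the number $w_j\varepsilon_j$, and its type. The *letter* of a block is the set of triples occurring in it. For a cluster, the letter also records which cluster it is. There are finitely many letters. Reading the blocks in order of scale turns each instance into a word.

Apply Lemma 6.2. A cluster letter occurs only once in each word, so it is a single-letter factor. Delete the light blocks that are single-letter factors. Their number is bounded, so by (L) this costs load at most $\xi$.

Fix a large $k_0$. Number the remaining blocks of instance $k_0$ as $g=1,\dots,G$, in order of decreasing scale. Block $1$ is the weakest and block $G$ is the anchor. Their total load is at least $1+5\xi$.

Within each block, merge the receivers with the same triple. From now on $j$ indexes these merged receivers, ordered block by block. A block has at most $m^2hL$ of them. By (11) and Lemma 2.1(b), there are independent variables $U_j$ and an input $X^n$ with
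$$\frac1n\sum_jw_jI(U_j;\hat Y_j^n)\ge1+4\xi,\tag{12}$$
where $\hat Y_j^n$ is the output of $\pi_jT_j$. These objects now stay fixed.

For large $k$, map these $G$ blocks in order to blocks of instance $k$ with the same letters. Clusters go to the corresponding clusters. Within a rich factor, leave a growing number of unused letters before, between and after the images. The distances between consecutive images then tend to infinity.

Suppose block $g$ is shifted by $\log_2\lambda_g$ scales. Then $\lambda_G=1$, and for $g<G$ the ratios
$$c_g=\lambda_g/\lambda_{g+1}$$
are eventually integers tending to infinity with $k$.

For each $j$ in block $g$, pick one receiver with the same triple in the image block, and call it the *image* of $j$. It has weight $\lambda_gw_j$, type $T_j$, and parameters $\varepsilon_j/\lambda_g$, $\pi_j/\lambda_g$ and $a_j/\lambda_g$. The number of images does not depend on $k$. We shall show that they achieve weighted sum rate above one.

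### D. Decoupling the fixed code

We condition on random input symbols to weaken correlations, following the pinning method of [21], [22]. Give the positions $1,\dots,n$ independent uniform marks in $[0,1]$. Let $S(t)$ be the set of positions with mark at most $t$. Let $U_{\le g}$ collect the $U_j$ in blocks $1,\dots,g$. For a convex function $\Phi$ on the simplex, define
$$\Phi[g,t]=\frac1n\sum_i\mathbb E\,\Phi\big(P_{X_i|U_{\le g},S(t),X_{S(t)}}\big).$$
This is nondecreasing in $g$ and $t$. We use it for $\phi_0$, for $\beta_\theta$, and for $Q(p)=\|p\|_2^2$.

Put $t_0=0$ and $t_G=1$. For $1\le g<G$, let $\bar\pi_g=\Lambda2^{-\nu}$, where $\nu$ is the least scale of block $g$. Choose $t_g\in\{\bar\pi_g,2\bar\pi_g,\dots,B\bar\pi_g\}$ to minimize $Q[g,t_g+\bar\pi_g]-Q[g,t_g]$. The gaps between blocks and (10) give
$$t_{g-1}\le\bar\pi_g,\qquad(B+1)\bar\pi_g\le\min(t_{g+1},1/2).$$

Write $\Phi[g]=\Phi[g,t_g]$ and $\Phi[G+1]=\Phi[G]$. Put $\Delta_g\Phi=\Phi[g+1]-\Phi[g-1]$. The sum of the $\Delta_g\Phi$ is at most twice the range of $\Phi$. The $B$ increments compared in choosing $t_g$ sum to at most $\Delta_gQ$. Hence
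$$Q[g,t_g+\bar\pi_g]-Q[g,t_g]\le\Delta_gQ/B.\tag{13}$$

Let $Z_0$ be constant, and let
$$Z_g=(Z_{g-1},U_{\le g},S(t_g),X_{S(t_g)}).$$
Thus $Z_G$ determines $X^n$.

*Replacing the input by independent samples.* Fix $j$ in block $g$. Given $Z_g$, draw $\tilde X^n$ afresh, with independent coordinates of laws $P_{X_i|Z_g}$. Let $V$ be any channel with $\phi_{T_j}\preceq\phi_V+4\beta_\theta$, and let $\tilde Y^n$ be the output of $\pi_jV$ for the input $\tilde X^n$. We claim that
$$I(U_j;\hat Y_j^n|Z_{g-1})-I(U_j;\tilde Y^n|Z_{g-1})\le n\pi_j\big(2q\theta\,\Delta_gQ+5\Delta_g\beta_\theta\big).\tag{14}$$

Use (2), with $O_i=(Z_{g-1},\hat Y_j^{i-1},\tilde Y_{i+1}^n)$. Let $Z^+$ consist of $Z_g$, the set of positions not erased in $\hat Y_j^n$, and the symbols of $X^n$ at those positions. Let $p^-,p,p^+$ be the laws of $X_i$ given $Z_{g-1},Z_g,Z^+$ respectively. Below, $\mathbb E$ includes an average over $i$. Orthogonality of martingale increments and (13) give
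$$\mathbb E\|p^+-p\|_2^2\le\frac{\Delta_gQ}B,\qquad\mathbb E\|p^+-p^-\|_2^2\le\Delta_gQ,\qquad\mathbb E\big[\beta_\theta(p^+)-\beta_\theta(p^-)\big]\le\Delta_g\beta_\theta.\tag{15}$$
These bounds also hold for $g=G$, where $p^+=p$.

Let $\alpha_1$ and $\alpha_0$ be the laws of $X_i$ given $(U_j,O_i)$ and given $O_i$. Let $\tilde\alpha_1$ and $\tilde\alpha_0$ be the corresponding laws of $\tilde X_i$. The pair $(U_j,O_i)$ is generated from $Z^+$ by independent randomization. It is also independent of $\tilde X_i$ given $Z_g$. Hence, for $l=0,1$, the vectors $\alpha_l$ and $\tilde\alpha_l$ are the conditional expectations of $p^+$ and $p$ given the same variables. Both have conditional mean $p^-$ given $Z_{g-1}$.

Split $\phi_{T_j}=\psi+\chi$, where $\psi(z)=\phi_{T_j}(z+(\theta/q)\mathbf 1)$. Then $0\le\psi''\le(q/\theta)\|v\|_2^2$, and (5) gives $0\preceq\chi\preceq\beta_\theta$. Subtract from $\psi$ its tangent at $p^-$, which has the same expectation at $\alpha_l$ and $\tilde\alpha_l$. By Cauchy–Schwarz and (15),
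$$\big|\mathbb E\psi(\alpha_l)-\mathbb E\psi(\tilde\alpha_l)\big|\le\frac q{2\theta}\,\mathbb E\Big[\|\alpha_l-\tilde\alpha_l\|_2\big(\|\alpha_l-p^-\|_2+\|\tilde\alpha_l-p^-\|_2\big)\Big]\le\frac{q\,\Delta_gQ}{\theta\sqrt B}=q\theta\,\Delta_gQ.$$

By Jensen's inequality and (15),
$$\mathbb E[\chi(\alpha_1)-\chi(\alpha_0)]\le\Delta_g\beta_\theta,\qquad\mathbb E[\chi(\tilde\alpha_1)-\chi(\tilde\alpha_0)]\ge0.$$
In the same way, replacing $\phi_{T_j}$ by $\phi_V$ in $\mathbb E[\phi_{T_j}(\tilde\alpha_1)-\phi_{T_j}(\tilde\alpha_0)]$ loses at most $4\Delta_g\beta_\theta$. Together with (1), these estimates prove (14).

Multiply the right side of (14) by $w_j/n$ and sum over all $j$. Since $w_j\pi_j\le2\Lambda$, the result is at most
$$28\,\Lambda m^2hL\,b(\theta).\tag{16}$$
This bound does not depend on the number of blocks.

*The cost of conditioning.* For $j$ in block $g$, let $U_j^-$ collect the earlier variables of that block. Put
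$$\ell_j=I(U_j;Z_{g-1})+I(U_j;U_j^-|Z_{g-1}).$$
By independence of the $U_j$, the sum of the $\ell_j$ over block $g$ is the information that $Z_{g-1}$ carries about all variables of the block. This equals $F(t_{g-1})$, where
$$F(t)=I(U_{\le g};X_{S(t)}|U_{\le g-1},S(t)).$$
Differentiating with respect to the inclusion probability of each position gives
$$F'(t)=n\,\frac{\phi_0[g,t]-\phi_0[g-1,t]}{1-t}.$$
For $t_{f-1}\le t\le t_f$ with $f<g$, this is at most $2n(\phi_0[g]-\phi_0[f-1])$. The gaps between blocks give $w_jt_f\le2B\Lambda2^{-h(g-f)}$ for $j$ in block $g$. Summing first over the pairs with a fixed difference $i=g-f$, we obtain
$$\frac1n\sum_jw_j\ell_j\le4B\Lambda\ln q\sum_{i\ge1}(i+1)2^{-hi}=O(B\Lambda2^{-h}).\tag{17}$$

### E. A code for the later instance

Build a random tree with levels $1,\dots,G$. The root has a label distributed as $Z_1$. A node at level $g<G$ has $c_g$ children. Their labels are drawn independently from the law of $Z_{g+1}$ given the parent's label $Z_g$.

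Level $g$ has $N_g=\lambda_1/\lambda_g$ nodes, each with $\lambda_g$ leaves below it. Each leaf determines a word $X^n$. The input to instance $k$ is the concatenation of these words, of length $n\lambda_1$. For $j$ in block $g$, let $\mathbf U_j$ list the values of $U_j$ at all nodes of level $g$.

For each occupied scale of block $g$, create one description $\mathbf D$, shared by the images from that scale. Let $a$ be the common value of $a_j$ at that scale. Select each of the $n\lambda_1$ locations independently with probability $a/\lambda_g$. For a selected location at coordinate $i$ below a level-$g$ node, record the location and a *fresh* sample from $P_{X_i|Z_g}$ at that node's label. The transmitted symbol itself is not recorded.

In what follows, $o(1)$ refers to $k\to\infty$.

*Information at one node.* Fix a node of level $g$ and the image of some $j$ in block $g$. Let $V$ be the channel that (11) attaches to this image. Let $Y$ and $D$ be the parts of its output and description below the node. We claim that
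$$I(U_j;Y,D|Z_{g-1})\ge I(U_j;\tilde Y^n|Z_{g-1})-1\{g<G\}\,n\pi_j^2\ln q-o(1),\tag{18}$$
with $\tilde Y^n$ as in (14).

For $g=G$ the fresh samples equal the transmitted symbols, so (18) follows from (11) and Lemma 2.1(a). Suppose $g<G$, and let $D'$ record the transmitted symbols at the selected locations.

With probability $1-o(1)$, the selected locations lie below distinct children. Let $Y^\circ$ be the output below the children that have no selected location. Given any selection with distinct children, $(Z_g,Y^\circ,D)$ and $(Z_g,Y^\circ,D')$ have the same law. The selection is independent of the labels and $H(U_j)$ is fixed, so the other selections affect the information by $o(1)$.

The output omitted from $Y^\circ$ covers at most $na_j$ children on average. Each child has $n\lambda_{g+1}$ symbols, sent through a channel of capacity at most $\varepsilon_j/\lambda_g$. The omitted output therefore adds information at most $n^2a_j\varepsilon_j/c_g=o(1)$. It follows that
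$$I(U_j;Y,D|Z_{g-1})\ge I(U_j;Y,D'|Z_{g-1})-o(1).$$

By (11) and Lemma 2.1(a), the pair $(Y,D')$ is at least as informative as the output of $(\pi_j/\lambda_g)V$ below the node. The unerased locations of that output also lie below distinct children with probability $1-o(1)$. In that case their inputs are conditionally independent samples from the laws $P_{X_i|Z_g}$.

Keep at most one of these outputs for each coordinate $i$. Up to $o(1)$ in information, the result is the output of $\pi'V$ for the input $\tilde X^n$, where
$$\pi'=1-(1-\pi_j/\lambda_g)^{\lambda_g}\ge\pi_j-\pi_j^2.$$
Since $\pi_j\phi_V\preceq\pi'\phi_V+\pi_j^2\phi_0$, Lemma 2.1(a) gives (18). The channel $V$ may vary with $k$, but (14) and all these error terms are uniform in $V$.

*Rates.* Let $\mathbf Z$ list the labels at level $g-1$, with $\mathbf Z$ constant if $g=1$. Then $H(\mathbf Z)/N_g\to0$. The list $\mathbf Z$ determines all variables of earlier blocks. Given $\mathbf Z$, the subtrees rooted at level $g$ are independent. Hence the numerator in Lemma 2.3 for the image of $j$, with auxiliary $\mathbf U_j$, is at least
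$$N_g\big[I(U_j;Y,D|Z_{g-1})-I(U_j;U_j^-|Z_{g-1})-o(1)\big].$$

The image has weight $\lambda_gw_j$, and $\lambda_gN_g=\lambda_1$. We also have
$$I(U_j;\hat Y_j^n|Z_{g-1})\ge I(U_j;\hat Y_j^n)-I(U_j;Z_{g-1}).$$
Outside the anchor every scale exceeds $\nu_0+h$ and has at most $mL$ merged receivers, so the sum of $w_j\pi_j^2$ there is $O(\Lambda^2L2^{-h})$.

Combine these facts with (12), (14) and (16)–(18). The weighted sum of the numerators, divided by $n\lambda_1$, is at least
$$1+4\xi-O\big(\Lambda hL\,b(\theta)+B\Lambda2^{-h}+\Lambda^2L2^{-h}\big)-o(1).$$
By (10) and the choice of $\eta$, this is at least $1+3\xi-o(1)$.

*Time spent on descriptions.* A description for a scale of block $g$ depends on the tree only through the labels at level $g$. Its samples are independent given those labels. Its information cost in Lemma 2.3 is therefore at most
$$H(\mathbf Z)+N_g\,a\sum_iI(X_i;Z_g|Z_{g-1})=N_g\big[an(\phi_0[g]-\phi_0[g-1])+o(1)\big].$$
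By (9), the receivers that use it have capacity at least $\gamma a/(12\eta\lambda_g)$. Each block has at most $mh$ scales. So the total extra time, divided by $n\lambda_1$, is at most
$$\frac{12q\eta mh}\gamma\sum_g\big(\phi_0[g]-\phi_0[g-1]\big)+o(1)\le\frac{12q\eta mh\ln q}\gamma+o(1).$$
By (10) and the choice of $\eta$, this is at most $\xi+o(1)$.

Lemma 2.3 now shows that the images achieve weighted sum rate at least
$$\frac{1+3\xi-o(1)}{1+\xi+o(1)}.$$
For large $k$ this exceeds one, and there are fewer than $k$ images. This contradicts (8). ∎

The bound on the output alphabets enters through the size of $\mathcal T$, which must be small enough for $\eta h\to0$ in (10). We do not know whether Theorem 6.1 holds with $K$ independent of $r$, or with $K$ polynomial in $1/\delta$.
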